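# How Many Features Must Penalty Decomposition Keep? A Worst-Case Threshold for Logistic Regression with Sample and Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adeli et al. train a ridge-regularized logistic classifier on $k$ samples per class and at most $\tau$ of $p$ features. The features are chosen by penalty decomposition (PD), and the stated guarantee is a local minimum. We ask whether the output can also be guaranteed to cost no more, on the selected samples, than every classifier with $s$ features. If $\kappa>1$ bounds the condition number, iterative hard thresholding achieves this once $\tau>\kappa^2s$. We show that in the worst case PD needs $\tau$ proportional to $p$. Let $\delta_1=((\kappa-1)/(\kappa+1))^2$. Whenever $1\le\tau-1<\delta_1(p-1)$, we construct data on which the method is beaten by two features. One dataset defeats all PD starting points and initial penalties up to a prescribed size, all penalty growth factors, and all stopping rules. The constant $\delta_1$ is best possible. If $\tau\ge\delta p$ with $\delta>\delta_1$, the initial penalty is bounded, the penalty grows slowly enough, and the subproblems are solved accurately, then PD matches every classifier with up to $\eta p$ features, where $\eta>0$ is independent of $p$. For any fixed growth factor, the same holds above an explicit larger fraction.

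**Index Terms**—Sparsity, penalty decomposition, feature selection, sample selection, lower bounds, logistic regression.

## 1 INTRODUCTION

Neuroimaging studies often measure hundreds of features on two cohorts of unequal size, and then read the features chosen by a sparse classifier as candidate biomarkers. For this setting, Adeli et al. [1] propose joint sample and feature selection (SFS). Their most accurate variant, SFS$_H$, combines a cardinality constraint on the features with a ridge term. It alternates between keeping the best-fitted samples of each class and fitting the weights by penalty decomposition (PD) [2]. Their analysis concerns convergence to a local minimum.

Under a cardinality constraint, local minimality says little about which features were chosen. Fit the model on any $\tau$ features. If no fitted weight vanishes, the result is a local minimum. A more informative guarantee would compare the output with *every* classifier that uses some smaller number of features.

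We determine when SFS$_H$ admits such a guarantee. The deciding quantity is the fraction $\tau/p$ of features kept, which is one of the hyperparameters tuned in [1]. The reason is that PD maintains a dense copy of the weights. Many small entries of this copy can jointly keep a nearly useless feature in the model at every value of the penalty.

### 1.1 Related Works

**Penalty Decomposition.** Lu and Zhang [2] introduced PD for sparse problems and gave conditions under which its limits are stationary or locally minimal. Inexact versions are analyzed in [3], [4], and [4] studies numerically how the initial penalty affects the limit. The inner loop is a thresholded gradient method on a partially minimized cost. This view, which we use, appears in [5]. We know of no earlier comparison, positive or negative, between the output of PD and all sparser vectors.

**Restricted Optimality.** Jain et al. [6] show that iterative hard thresholding with $\tau=O(\kappa^2s)$ approaches the cost of the best $s$-sparse vector. Liu and Barber [7] call this property restricted optimality. They identify $\kappa^2s$ as the threshold for hard thresholding and obtain $O(\kappa s)$ with other thresholding operators. Axiotis and Sviridenko [8] obtain $O(\kappa s)$ by adaptive regularization. None of these bounds involves $p$.

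**Alternating Selection and Suppressors.** Alternating minimization can retain the wrong samples in robust regression [9]. The failure we exhibit occurs within a fixed set of samples. Our construction uses suppressor variables, which receive weight because they cancel noise in other features. Their role in neuroimaging is discussed by Haufe et al. [10].

### 1.2 Summary and Contributions

For a condition bound $\kappa>1$ and a penalty growth factor $\sigma>1$, define

$$r_1=\frac{\kappa-1}{2\sqrt\kappa},\qquad r_\sigma=\frac{\sigma r_1+\sqrt{\sigma^2r_1^2+(\sigma^2-1)(\kappa-1)}}{\sigma+1},\qquad \delta_\sigma=\frac{r_\sigma^2}{1+r_\sigma^2}.\tag{1}$$

As $\sigma\downarrow1$, the fraction $\delta_\sigma$ tends to

$$\delta_1=\frac{r_1^2}{1+r_1^2}=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

We make two contributions.

1. **A lower bound (Theorem 3.1).** If $1\le\tau-1<\delta_1(p-1)$, there are data on which SFS$_H$ loses to a classifier with two features. This holds simultaneously for all PD starting points and initial penalties up to a prescribed size, and for all growth factors.
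2. **A matching guarantee (Theorem 2.3).** If $\tau\ge\delta p$ with $\delta>\delta_\sigma$, then PD with a bounded initial penalty and accurate inner loops matches every classifier with up to $\eta p$ features. This holds for all smooth, strongly convex costs with condition number at most $\kappa$.

Thus $\delta_1$ is the exact asymptotic threshold when the growth factor may be tuned. For a fixed growth factor, we locate the threshold only between $\delta_1$ and $\delta_\sigma$.

## 2 RESTRICTED OPTIMALITY OF SAMPLE AND FEATURE SELECTION

Section 2.1 states the model, Section 2.2 recalls the algorithm, and Section 2.3 proves the guarantee. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_0$ counts nonzero entries. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.1 The Hybrid Model and the Guarantee Sought

The data are $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, with class sizes $n_+,n_-\ge k\ge1$. A binary vector $\alpha$ is *admissible* if it selects $k$ samples from each class. With $\ell(z)=\log(1+e^{-z})$ and $\lambda>0$, the hybrid model of [1] minimizes

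$$f_H(\alpha,\beta,\beta_0)=\sum_i\alpha_i\,\ell\big(y_i(\beta^\top x_i+\beta_0)\big)+\frac\lambda2\|\beta\|^2$$

over admissible $\alpha$, biases $\beta_0$, and weights with $\|\beta\|_0\le\tau$.

For fixed $\alpha$, put $f(\beta)=\min_{\beta_0}f_H(\alpha,\beta,\beta_0)$. The minimum is attained because both classes are present. Let $X_\alpha$ be the matrix of selected samples. We say that the data have *condition bound* $\kappa$ if

$$1+\frac{\|X_\alpha\|^2}{4\lambda}\le\kappa\quad\text{for every admissible }\alpha .$$

Then $f$ is $\lambda$-strongly convex and $\kappa\lambda$-smooth. Indeed, $0\le\ell''\le1/4$, and minimizing over the bias preserves convexity and quadratic upper bounds.

We call $\beta$ **$s$-optimal** if $f(\beta)\le f(\beta^*)$ for all $\beta^*$ with $\|\beta^*\|_0\le s$.

### 2.2 Block Coordinate Descent with Penalty Decomposition

SFS$_H$ [1, Algorithm 1] starts from a vector $\beta^{\rm init}$ with $\tau$ nonzero entries. It repeatedly selects the $k$ smallest losses in each class and calls PD [1, Algorithm 2] on the resulting $f$.

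To describe PD, let $H_\tau$ keep $\tau$ entries of largest magnitude and set the others to zero. For $t>0$, let

$$f_t(\beta)=\min_\gamma\Big\{f(\gamma)+\frac{\|\beta-\gamma\|^2}{2t}\Big\},$$

let $P_t(\beta)$ be the minimizer, and put $f_0=f$. Stage $b=0,1,\dots$ uses the penalty $\rho^{(b)}=\sigma^b\rho^{(0)}$. With $t_b=1/\rho^{(b)}$, it repeats the *inner step*

$$\gamma\leftarrow P_{t_b}(\beta),\qquad\beta\leftarrow H_\tau(\gamma)$$

and returns $\beta^{(b)}$. Stage 0 starts from a $\tau$-sparse vector $\beta^{\rm feas}$. Stage $b+1$ starts from $\beta^{(b)}$, unless $f_{t_{b+1}}(\beta^{(b)})>\Upsilon$, in which case it *restarts* from $\beta^{\rm feas}$. The parameter $\Upsilon$ satisfies $\Upsilon\ge f(\beta^{\rm feas})$.

We call a stage **$\eta$-accurate** if its output $\beta$ satisfies, with $t=t_b$ and some resolution of ties,

$$\|\beta-H_\tau(P_t(\beta))\|\le\eta\,\|\beta-P_t(\beta)\|.\tag{2}$$

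Every accumulation point of the inner loop satisfies Eq. (2) with $\eta=0$ (Proposition A.1).

We use standard properties of the Moreau envelope $f_t$ [11]. Suppose $f$ is $\mu$-strongly convex and $L$-smooth, with minimum $f_*$. Then:

- $f_t$ is $\mu/(1+t\mu)$-strongly convex and $L/(1+tL)$-smooth, so its condition number is at most $L/\mu$;
- $f_t\le f$ and $\min f_t=f_*$;
- $\nabla f_t(\beta)=(\beta-P_t(\beta))/t=\nabla f(P_t(\beta))$;
- $f_t=(f_{t'})_{t-t'}$ for $0\le t'<t$.

### 2.3 Optimality Properties Above the Threshold

We follow the lead of the PD iterate over a sparse competitor, measured in $f_t$. The first lemma shows that the gradient at the iterate is nearly orthogonal to the direction of the competitor. The second limits how much of the lead such a gradient can remove when the penalty rises.

**Lemma 2.1.** *Let $0<\delta<1$, $0<r<\sqrt{\delta/(1-\delta)}$, and $\eta'>0$. There is $\eta>0$, depending only on these numbers, with the following property. If $\tau\ge\delta p$, $\beta$ satisfies Eq. (2), and $\|\beta^*\|_0\le\eta p$, then $v=\beta-P_t(\beta)$ and $d=\beta^*-\beta$ satisfy*

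$$\|v\|\le\|d\|/r,\qquad|v^\top d|\le\eta'\|d\|^2 .$$

*Proof.* Put $\gamma=P_t(\beta)$, $v^+=H_\tau(\gamma)-\gamma$, and $d^+=\beta^*-H_\tau(\gamma)$. Let $\theta$ be the smallest magnitude kept by $H_\tau$.

At least $(\delta-\eta)p$ kept coordinates lie outside the support of $\beta^*$, so $\|d^+\|\ge\theta\sqrt{(\delta-\eta)p}$. The vector $v^+$ is supported on at most $(1-\delta)p$ discarded coordinates, and its entries are at most $\theta$ in magnitude. At most $\eta p$ of these coordinates are in the support of $d^+$. With $\tilde r=\sqrt{(\delta-\eta)/(1-\delta)}$, we obtain

$$\tilde r\|v^+\|\le\|d^+\|,\qquad|v^{+\top}d^+|\le\sqrt{\eta/(\delta-\eta)}\,\|d^+\|^2 .$$

By Eq. (2), $v-v^+=d^+-d$ has norm at most $\eta\|v\|$. Hence $\tilde r(1-\eta)\|v\|\le\|d\|+\eta\|v\|$, which gives the first claim for small $\eta$. The second follows from

$$|v^\top d|\le|v^{+\top}d^+|+\eta\|v\|(\|d\|+\|v^+\|)=O(\sqrt\eta)\,\|d\|^2.\qquad\square$$

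For quadratics, the next lemma is a form of Wielandt's inequality [12].

**Lemma 2.2.** *Let $\varphi$ be $\mu$-strongly convex and $\kappa\mu$-smooth, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $d\ne0$, let $\perp$ denote the component orthogonal to $d$. Then*

$$\|d\|\,\|\nabla\varphi(d)_\perp\|\le2r_1\,\varphi(d).$$

*Proof.* The function $\tilde\varphi=\varphi-\frac\mu2\|\cdot\|^2$ is convex and $(\kappa-1)\mu$-smooth, with minimum $0$ at the origin. Write $\nabla\tilde\varphi(d)=(\kappa-1)\mu\,a$. The basic inequalities for smooth convex functions [13, Theorem 2.1.5] give

$$\|a\|^2\le a^\top d,\qquad2\tilde\varphi(d)\ge(\kappa-1)\mu\|a\|^2 .$$

The first implies $\|a\|\le\|d\|$ and

$$\|d\|^2\|a_\perp\|^2=\|a\|^2\|d\|^2-(a^\top d)^2\le\|a\|^2(\|d\|^2-\|a\|^2).$$

The second, with the arithmetic–geometric mean inequality, now yields

$$2\varphi(d)\ge\mu(\|d\|^2-\|a\|^2)+\kappa\mu\|a\|^2\ge2\mu\sqrt\kappa\,\|d\|\,\|a_\perp\|.$$

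Finally, $\nabla\varphi(d)_\perp=(\kappa-1)\mu\,a_\perp$. $\square$

**Theorem 2.3.** *Let $\kappa>1$, $\sigma>1$, $K\ge1$, and $\delta_\sigma<\delta<1$. There are $\eta>0$ and an integer $N$, depending only on these four numbers, such that the following holds.*

*Let $f:\mathbb R^p\to\mathbb R$ be $\lambda$-strongly convex and $\kappa\lambda$-smooth, and let $\tau\ge\delta p$. Run PD from any $\beta^{\rm feas}$, with $\rho^{(0)}\le K\lambda$, growth factor $\sigma$, and $\eta$-accurate stages. Let $b_0$ be the first stage whose penalty is at least $\kappa\lambda$. Then $\beta^{(b)}$ is $\lfloor\eta p\rfloor$-optimal for every $b\ge b_0+N$.*

*Proof.* Rescale so that $\kappa\lambda=1$, and renumber so that $b_0=0$. Then $1/(K\sigma)\le t_0\le1$. For $t\le1$, the function $f_t$ is $1/(2\kappa)$-strongly convex and $1$-smooth. Fix $\beta^*$ with $\|\beta^*\|_0\le\eta p$, and define

$$g_b=\nabla f_{t_b}(\beta^{(b)}),\qquad d_b=\beta^*-\beta^{(b)},$$

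$$G_b=f_{t_b}(\beta^*)-f_{t_b}(\beta^{(b)}),\qquad E_b=(1+t_b)\big(f_{t_b}(\beta^{(b)})-f_*\big).$$

By Proposition A.1, $E_b$ is nonincreasing and $f(\beta^{(b)})\le f_*+E_b$. We may therefore assume $E_0>0$. Smoothness and strong convexity give

$$\|g_b\|^2\le2E_0,\qquad E_0\le2\kappa\|g_0\|^2.\tag{3}$$

*Constants.* Choose $r$ with $r_\sigma<r<\sqrt{\delta/(1-\delta)}$, and put

$$\psi(\chi)=2r_1\chi+(\kappa-1)\chi^2,\qquad\bar\chi=(1-1/\sigma)/r .$$

The inequality $r>r_\sigma$ says that $(\sigma+1)r^2-2\sigma r_1r-(\sigma-1)(\kappa-1)>0$. Equivalently, $1-\psi(\bar\chi)>\sigma^{-2}$. Fix $\omega>1/\sigma$ with $\omega^2<1-\psi(\bar\chi)$.

The integer $N\ge1$ is chosen at the end. Given $N$, take $\zeta>0$ with

$$3\zeta\le1-\psi(\bar\chi)-\omega^2,\qquad3N\zeta\le1 .$$

Take $\eta$ from Lemma 2.1 with $\eta'=\zeta/(4\kappa K\sigma^{N+1})$.

*One increase of the penalty.* Let $0\le b<N$ and suppose $d_b\neq0$. Drop the index $b$ from $\beta,g,d,t$. Set $t'=t/\sigma$, $w=(t-t')g$, and $z=\beta-w$. Since $f_t=(f_{t'})_{t-t'}$, we have $\nabla f_{t'}(z)=g$ and

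$$f_t(\beta)=f_{t'}(z)+\frac{\|w\|^2}{2(t-t')},\qquad f_t(\beta^*)\le f_{t'}(z+d)+\frac{\|w\|^2}{2(t-t')}.$$

Define $\varphi(a)=f_{t'}(z+a)-f_{t'}(z)-g^\top a$. The last display and Proposition A.1(a) give

$$G_b\le g^\top d+\varphi(d),\qquad G_{b+1}\ge g^\top d+\varphi(d+w)-\varphi(w).\tag{4}$$

Let $\chi_b=\|w\|/\|d\|$. Apply Lemma 2.1 with $v=tg$. As $\varphi(d)\ge\|d\|^2/(4\kappa)$, it yields

$$\chi_b\le\bar\chi,\qquad|w^\top d|\le|g^\top d|\le\zeta\varphi(d).$$

The function $\varphi$ is $\mu'$-strongly convex and $\kappa\mu'$-smooth for $\mu'=1/(\kappa+t')$. Hence

$$\varphi(d+w)-\varphi(w)\ge\varphi(d)+\nabla\varphi(d)^\top w-\tfrac12(\kappa-1)\mu'\|w\|^2 .$$

The subtracted term is at most $(\kappa-1)\chi_b^2\varphi(d)$. Split $\nabla\varphi(d)$ into its components orthogonal and parallel to $d$. Lemma 2.2 and $0\le\nabla\varphi(d)^\top d\le\|d\|^2$ give

$$\nabla\varphi(d)^\top w\ge-2r_1\chi_b\,\varphi(d)-|w^\top d| .$$

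Substituting in Eq. (4), we find

$$G_b\le(1+\zeta)\varphi(d)\le\|d_b\|^2,\qquad G_{b+1}\ge\big(1-\psi(\chi_b)-2\zeta\big)\varphi(d).\tag{5}$$

If $G_b>0$, then $d_b\ne0$ automatically, and Eq. (5) implies

$$G_{b+1}\ge\big(1-\psi(\chi_b)-3\zeta\big)G_b\ge\omega^2G_b.\tag{6}$$

*The lead stays bounded away from zero.* By Lemma 2.1 and Eq. (3), $\|d_0\|\ge rt_0\|g_0\|>0$. Eqs. (3) and (5) then give

$$G_1\ge\omega^2\|d_0\|^2/(4\kappa)\ge c_1\omega^2E_0,\qquad c_1=\frac{r^2}{8\kappa^2K^2\sigma^2}.$$

By Eq. (6), $G_b\ge c_1\omega^{2b}E_0$ for $1\le b\le N$. This improves the bound on $\chi_b$. For $1\le b<N$,

$$\chi_b\le\frac{t_b\|g_b\|}{\sqrt{G_b}}\le\sqrt{2/c_1}\,(\sigma\omega)^{-b}.$$

Since $\sigma\omega>1$, we have $\sum_{b=1}^{N-1}\psi(\chi_b)\le C_1$ for a constant $C_1$ independent of $N$. Multiply the inequalities in Eq. (6), using $1-x\ge e^{-x/\omega^2}$ for $0\le x\le1-\omega^2$. This gives

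$$G_N\ge c_2E_0,\qquad c_2=c_1\omega^2e^{-(C_1+1)/\omega^2}.$$

The constant $c_2$ does not depend on $N$, so we can choose $N$ with $\sigma^{-N}\le c_2$. For every $b\ge N$,

$$f(\beta^{(b)})\le f_*+E_N\le f_{t_N}(\beta^{(N)})+t_NE_0\le f(\beta^*)-G_N+\sigma^{-N}E_0\le f(\beta^*).\qquad\square$$

On data with condition bound $\kappa$, the theorem applies to every call of PD in SFS$_H$, whichever samples are selected.

## 3 A SYNTHETIC DATASET BELOW THE THRESHOLD

We now show that no fraction smaller than $\delta_1$ suffices, even against two features. For a set $J$ of features, let $F(J)$ be the minimum of $f$ over vectors supported on $J$.

**Theorem 3.1.** *Let $\kappa>1$, $\lambda>0$, $K\ge1$, and $0<\varepsilon<1$. Suppose that*

$$1\le\tau-1<\delta_1(p-1),$$

*and let $\beta^{\rm init}$ have $\tau$ nonzero entries. For every sufficiently large $k$ divisible by $4$ and all $n_\pm\ge k$, there are data with condition bound $\kappa$, a set $A$ of $\tau$ features, and a feature $i\in A$ with the following property.*

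*Run SFS$_H$ from $\beta^{\rm init}$. Let each call of PD use any $\tau$-sparse $\beta^{\rm feas}$ with $\|\beta^{\rm feas}\|\le K$, any $0<\rho^{(0)}\le K\lambda$, any $\sigma>1$, any $\Upsilon\ge f(\beta^{\rm feas})$, and any stopping rules that perform at least one inner step per stage. Then:*

*(a) The selected samples never change, up to identical copies, and every inner step produces a vector with support $A$.*

*(b) For these samples and every $j\notin A$, we have $F(\{i,j\})<F(\{i\})$ and*

$$F(\{i\})-F(A)\le\varepsilon\,\big(F(\{i\})-F(\{i,j\})\big).$$

*In particular, no output of PD is $2$-optimal. If $n_+=n_-=k$, the same data work for every $\beta^{\rm init}$.*

In words, once feature $i$ is in the model, the other $\tau-1$ selected features together are worth at most an $\varepsilon$ fraction of any single rejected feature.

### 3.1 Dataset

Rescaling the data and enlarging $K$, we may assume $\lambda=1$. Permuting features and changing their signs, we may assume that $\beta^{\rm init}$ is positive on $A=\{1,\dots,\tau\}$. We take $i=1$.

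Let $S=\{2,\dots,\tau\}$ and $R=\{\tau+1,\dots,p\}$. The features in $S$ will act as suppressors for those in $R$. Feature 1 will pull them into the model at the first step. Let $e_1$ be the first coordinate vector, and put

$$e=\frac{\mathbf 1_S}{\sqrt{\tau-1}},\qquad u=\frac{\mathbf 1_R}{\sqrt{p-\tau}},\qquad r=\sqrt{\frac{\tau-1}{p-\tau}}.$$

The hypothesis on $\tau$ is equivalent to $r<r_1$.

**Constants.** For $1<\kappa'<\kappa$ and $\iota>0$, define positive numbers by

$$q_1^2=\frac{\kappa'-1}{\kappa'+1},\qquad q_2^2=\kappa'q_1^2,\qquad a=q_1q_2,\qquad h=1+\iota+q_1^2,\qquad r'=\frac ah .$$

As $\iota\to0$, the ratio $r'$ tends to $(\kappa'-1)/(2\sqrt{\kappa'})$. With $\theta=(K+1)/(K+2)$, we can therefore fix $\kappa'$ and $\iota$ such that

$$r'>r,\qquad\sqrt{\kappa'-1}+\sqrt{2\iota}<\sqrt{\kappa-1},\qquad4\iota\le1-\theta.\tag{7}$$

Next fix $Z$ so large that

$$Z\min\{\iota,a,1/r'\}\ge K^2+1,\qquad Z(1-r/r')>2K\sqrt{\tau-1},\tag{8}$$

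and set

$$\xi=\sqrt{p-\tau}\,\Big(1+\sqrt{\kappa/\varepsilon}\,(2hZ+2)\Big).$$

Finally, let $T$ be sufficiently large in terms of these constants. The sample size $k$ is chosen after $T$.

**A quadratic model.** Put $q=q_1e-q_2u$ and $q'=\sqrt\iota\,(e_1+e)$. Define

$$Q(\beta)=\tfrac12(\beta-Te_1)^\top\big(I+qq^\top+q'q'^\top\big)(\beta-Te_1)-(2hZe+\xi u)^\top\beta .$$

Let $m=-\nabla Q(0)$, and let $\mathcal B$ be the closed ball of radius $\max\{K,\|m\|\}$ about the origin.

**Samples.** Consider the four vectors

$$z_{\pm\pm}=\frac mk+\sqrt{\frac2k}\,(\pm q\pm q').$$

Class $y$ consists of $k/4$ copies of $y\,z$ for each of these four vectors $z$, together with $n_y-k$ further copies of $y\,z_{--}$.

For every admissible $\alpha$,

$$\|X_\alpha\|^2\le2k\max\|z_{\pm\pm}\|^2\le4(\|q\|+\|q'\|)^2+o(1)\qquad(k\to\infty).$$

Since $\|q\|^2=\kappa'-1$ and $\|q'\|^2=2\iota$, Eq. (7) gives the condition bound $\kappa$ for large $k$.

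**The cost on the selected samples.** Suppose $\beta$ is positive on $A$ and zero elsewhere. Then $q^\top\beta>0$ and $q'^\top\beta>0$. Within each class, the copies of $y\,z_{--}$ therefore have the strictly largest loss, whatever the bias. The sample step keeps $k/4$ samples of each type in each class.

For this selection, the cost is even and convex in the bias, so the optimal bias is zero and

$$f(\beta)=\frac k2\sum_z\ell(z^\top\beta)+\frac12\|\beta\|^2 .$$

Now $\ell'(x)=-\frac12+\frac x4+O(|x|^3)$, while

$$\sum_zz=\frac{4m}k,\qquad\sum_zzz^\top=\frac8k\big(qq^\top+q'q'^\top\big)+\frac{4mm^\top}{k^2}.$$

Hence $\nabla f(0)=-m$, and $\nabla f-\nabla Q=O(1/k)$ uniformly on $\mathcal B$. This difference lies in the span of $e_1,e,u$. Take $k$ large enough that

$$\|\nabla f-\nabla Q\|\le1\quad\text{on }\mathcal B.\tag{9}$$

### 3.2 Behavior of SFS on the Dataset

Consider an inner step with penalty $\rho$, so that $\nabla f(\gamma)+\rho(\gamma-\beta)=0$. Strong convexity gives $(1+\rho)\|\gamma\|\le\rho\|\beta\|+\|m\|$. Thus all iterates stay in $\mathcal B$.

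Describe $\beta$ by the three coordinates

$$V=(T-\beta_1,\;e^\top\beta,\;u^\top\beta)$$

and by its component $\beta_\perp$ orthogonal to $e_1,e,u$. Let $W$ and $\gamma_\perp$ describe $\gamma$ in the same way. Then

$$Q(\beta)=\tfrac12V^\top MV-2hZV_2-\xi V_3+\tfrac12\|\beta_\perp\|^2,\qquad M=\begin{pmatrix}1+\iota&-\iota&0\\-\iota&h&-a\\0&-a&1+q_2^2\end{pmatrix}\succeq I .$$

By Eq. (9), the inner step satisfies

$$(M+\rho I)W=\rho V+(0,2hZ,\xi)+\nu,\qquad\|\nu\|\le1,\qquad(1+\rho)\gamma_\perp=\rho\beta_\perp.\tag{10}$$

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14]. So if $(M+\rho I)\underline W\le(M+\rho I)W$ entrywise, then $\underline W\le W$.

Let $\Sigma=1+q_2^2-ar'$. This is a Schur complement in the lower $2\times2$ block of $M$, so $\Sigma\ge1$. Define

$$U_\rho=\frac{\xi}{\Sigma+\rho},\qquad Z_\rho=r'U_\rho+Z .$$

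Note that $Z_\rho$ decreases with $\rho$.

**Lemma 3.2.** *For $T$ sufficiently large, PD on this $f$ never restarts. Every inner step keeps exactly the features in $A$ and satisfies*

$$W_1\ge0,\quad W_2\ge Z_\rho,\quad\|W\|\le\theta T,\quad\|(W_2,W_3)\|\le2\iota T,\quad\|\gamma_\perp\|\le K .$$

*Proof.* We use induction over the inner steps of one call. The first step has

$$\|V-(T,0,0)\|\le K,\qquad\|\beta_\perp\|\le K,\qquad\rho\le K .$$

Restricting $\gamma$ to $A$ turns $W$ into $(W_1,W_2,0)$ and does not increase the orthogonal component. Every later step therefore has

$$V_1\ge0,\quad Z_\rho\le V_2\le2\iota T,\quad V_3=0,\quad\|V\|\le\theta T,\quad\|\beta_\perp\|\le K.\tag{11}$$

These conditions are preserved when $\rho$ increases and when a stage returns a limit of its iterates. The bound on $\gamma_\perp$ is immediate from Eq. (10).

*Lower bounds.* For $\underline W=(w,Z_\rho,U_\rho)$, the identity $hr'=a$ gives

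$$(M+\rho I)\underline W=\big((1+\iota+\rho)w-\iota Z_\rho,\;\;\rho Z_\rho+hZ-\iota w,\;\;\xi-aZ\big).\tag{12}$$

At a later step, take $w=0$. The right side of the linear system in Eq. (10) is at least

$$(-1,\;\rho Z_\rho+2hZ-1,\;\xi-1),$$

which dominates Eq. (12) by Eq. (8).

At the first step, take $w=\rho(Z_\rho+K)/\iota$. The right side is now at least

$$\big(\rho(T-K)-1,\;2hZ-\rho K-1,\;\xi-K^2-1\big).$$

This dominates Eq. (12) once $T\ge K+(K+2)(Z_0+K)/\iota$. In both cases, $W_1\ge0$, $W_2\ge Z_\rho$, and $W_3\ge U_\rho>0$.

*The features in $S$ outrank those in $R$.* Since $W_2\ge Z_\rho$, we have $\xi\le(\Sigma+\rho)(W_2-Z)/r'$. The third row of Eq. (10), together with Eq. (8), yields

$$(1+q_2^2+\rho)W_3\le aW_2+\xi+K^2+1\le(1+q_2^2+\rho)\,W_2/r'.$$

Thus $0<W_3\le W_2/r'$. It follows that

$$\min_{j\in S}\gamma_j\ge\frac{W_2}{\sqrt{\tau-1}}-K>\frac r{r'}\frac{W_2}{\sqrt{\tau-1}}+K\ge\max_{j\in R}|\gamma_j| .$$

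The strict inequality uses $W_2\ge Z$ and Eq. (8).

*Upper bounds and feature 1.* Put $C=2hZ+\xi+1$, and take $T$ with $\iota T\ge C$. Note that $C\ge K$. Since $M\succeq I$, Eq. (10) gives

$$\|W\|\le\frac{\rho\|V\|+C}{1+\rho}.$$

At the first step, this is at most $\frac K{K+1}(T+K)+C$, which is below $\theta T$ for large $T$. At later steps, it is at most $\max\{\theta T,C\}=\theta T$. The last two rows of Eq. (10) similarly give

$$\|(W_2,W_3)\|\le\frac{\rho\|(V_2,V_3)\|+\iota T+C}{1+\rho}\le2\iota T .$$

Therefore

$$\gamma_1\ge(1-\theta)T\ge4\iota T>2\iota T+K\ge\max_{j\in R}|\gamma_j| .$$

So $H_\tau$ keeps exactly $A$, and all kept entries exceed $K$.

*No restart.* Any $\beta$ satisfying Eq. (11) has

$$Q(\beta)\le\tfrac12\big((1+\iota)\theta^2+4h\iota^2\big)T^2+\tfrac12K^2,$$

whereas $Q(\beta^{\rm feas})=\frac12(1+\iota)T^2+O(T)$. The latter has the larger leading coefficient, because

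$$(1+\iota)(1-\theta^2)\ge4\iota>12\iota^2\ge4h\iota^2 .$$

By Eq. (9), replacing $Q$ with $f$ changes the difference of the two values by at most $\|\beta-\beta^{\rm feas}\|=O(T)$. The implied constants do not depend on $k$ or on the parameters of the call. For large $T$ and every $t>0$, we conclude that $f_t(\beta)\le f(\beta)<f(\beta^{\rm feas})\le\Upsilon$. $\square$

*Proof of Theorem 3.1.* The vector $\beta^{\rm init}$ produces the selection described in Section 3.1. By Lemma 3.2, every output of PD is positive on $A$ and zero elsewhere, so it reproduces that selection. This proves (a). If $n_\pm=k$, there is only one admissible selection, and $\beta^{\rm init}$ plays no role.

For (b), let $\beta^\circ=xe_1$ minimize $f$ on the first axis. Strong convexity gives $|x|\le\|m\|$, so Eq. (9) applies at $\beta^\circ$. We have

$$\nabla Q(\beta^\circ)=(x-T)\big((1+\iota)e_1+\iota e\big)-2hZe-\xi u .$$

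From $\partial_1f(\beta^\circ)=0$ we get $|x-T|\le1$. Hence the restriction of $\nabla f(\beta^\circ)$ to $A$ has norm at most $2hZ+2$. Strong convexity gives

$$F(\{1\})-F(A)\le\tfrac12(2hZ+2)^2 .$$

For $j\in R$, we have $|\partial_jf(\beta^\circ)|\ge\xi/\sqrt{p-\tau}-1$. Smoothness gives

$$F(\{1\})-F(\{1,j\})\ge\frac{(\xi/\sqrt{p-\tau}-1)^2}{2\kappa}=\frac{(2hZ+2)^2}{2\varepsilon}.$$

This proves (b). Since $\varepsilon<1$, it also shows that $F(\{1,j\})<F(A)$. $\square$

The failure is compatible with local optimality. If the inner loops run to convergence, then $\beta^{(b)}$ minimizes $f_{t_b}$ over vectors supported on $A$. These vectors converge to the minimizer of $f$ on that subspace. Its $\tau$ entries are all at least $K$, so it is a strict local minimum under the cardinality constraint.

## 4 DISCUSSION AND CONCLUSION

We determined how far the local guarantee for SFS$_H$ can be raised toward restricted optimality. Writing $\Lambda=\max_\alpha\|X_\alpha\|^2$ and taking $\kappa=1+\Lambda/(4\lambda)$, the asymptotic threshold is

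$$\frac\tau p=\Big(\frac{\Lambda}{\Lambda+8\lambda}\Big)^2 .$$

Above it, a slow and accurate PD schedule with bounded initial penalty matches all classifiers that use a small constant fraction of the features. Below it, the output can lose to two features. The largest fraction searched in [1], namely $0.8$, is above the threshold only when $\kappa<9+4\sqrt5\approx17.9$. These are worst-case statements about the training cost, and they do not contradict the accuracies reported there.

The obstacle lies in PD itself. On the selected samples of Theorem 3.1, iterative hard thresholding is $2$-optimal in the limit as soon as $\tau>2\kappa^2$, however large $p$ is [7].

The comparison in Theorem 2.3 has to be made on the selected samples, as an example in the spirit of [9] shows. Take a single nonzero feature. Give each class $k$ samples with $y_ix_i=\varepsilon a$ and $k$ samples with $y_ix_i=-a$, where $a>0$. A positive weight selects the first group, and an exact feature step returns a positive weight again. The cost stays within $O(\varepsilon^2)$ of that of the zero vector, while selecting the second group gains a fixed amount.

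Several questions remain open. For a fixed growth factor, we do not know the exact threshold between $\delta_1$ and $\delta_\sigma$. Eq. (1) does give $r_\sigma^2\le3(\kappa-1)$, so the fraction of features that can safely be discarded lies between $1/(3\kappa)$ and $4/\kappa$ for every $\sigma$. We have not optimized $\eta$. Our lower bound covers the fixed initialization of PD assumed in [1], but not warm starts from its previous output. Neither theorem addresses the partial $\ell_1$ variant of SFS.

## APPENDIX: DESCENT PROPERTIES OF PD

**Proposition A.1.** *Let $f$ be strongly convex and $1$-smooth.*

*(a) PD satisfies $f_{t_{b+1}}(\beta^{(b+1)})\le f_{t_{b+1}}(\beta^{(b)})$. Every accumulation point of an inner loop satisfies Eq. (2) with $\eta=0$.*

*(b) The numbers $E_b=(1+t_b)(f_{t_b}(\beta^{(b)})-f_*)$ are nonincreasing, and $f(\beta^{(b)})\le f_*+E_b$.*

*Proof.* (a) With $g=\nabla f_t(\beta)$, an inner step is $\beta^+=H_\tau(\beta-tg)$. Since $\beta$ is $\tau$-sparse, $\|\beta^+-\beta+tg\|\le\|tg\|$. Expanding this and using the smoothness of $f_t$ gives

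$$f_t(\beta^+)\le f_t(\beta)-\frac12\Big(\frac1t-\frac1{1+t}\Big)\|\beta^+-\beta\|^2 .$$

So inner steps do not increase $f_t$, and their lengths tend to zero. Accumulation points are therefore fixed points for some resolution of ties. A restart occurs only when $f_t(\beta^{(b)})>\Upsilon\ge f_t(\beta^{\rm feas})$, so it also lowers $f_t$.

(b) Let $0\le t'<t$. Put $\Delta=t-t'$, $L'=1/(1+t')$, $g=\nabla f_t(\beta)$, and $z=\beta-\Delta g$. Then $\nabla f_{t'}(z)=g$, and hence $\|g\|^2\le2L'(f_{t'}(z)-f_*)$. By smoothness,

$$\begin{aligned}f_{t'}(\beta)-f_*&\le f_{t'}(z)-f_*+\Delta\|g\|^2+\tfrac12L'\Delta^2\|g\|^2\\&\le(1+L'\Delta)\big(f_{t'}(z)-f_*+\tfrac12\Delta\|g\|^2\big)\\&=\frac{1+t}{1+t'}\big(f_t(\beta)-f_*\big).\end{aligned}$$

Take $\beta=\beta^{(b)}$ and $t=t_b$. The choice $t'=t_{b+1}$, together with (a), gives $E_{b+1}\le E_b$. The choice $t'=0$ gives the last claim. $\square$
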